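# A Short Proof of the Convergence Rate in a Nonparametric Stochastic Volatility Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Franke, Härdle and Kreiss showed that a deconvolution kernel estimate of the autoregression function of an unobserved log-volatility converges pointwise, in probability, at rate $(\log T)^{-2}$. We give an elementary proof that uses neither mixing nor ergodicity and allows any initial distribution. The setting is theirs: a lagged model with correlated normal innovations, a twice continuously differentiable autoregression function satisfying a drift condition, and a bandwidth $h\sim c/\log T$ with $c>M_0\pi/2$. The kernel is a probability density with mean zero, finite variance and Fourier transform supported in $[-M_0,M_0]$. The two moment conditions on the kernel are implicit in the original proof, and we show that they cannot be dropped.

## 1 Introduction

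Option prices depend on the dynamics of the volatility of the underlying asset, but the volatility is seen only through noisy returns. Parametric models usually let its logarithm follow a linear autoregression, see Taylor (1994). Franke, Härdle and Kreiss (1998) allowed a general autoregression function $m$ and estimated it by the errors-in-variables method of Fan and Truong (1993). Their main result, Theorem 3.4 of their paper, says that under conditions (A1)–(A4) below the error at each point is $O_p((\log T)^{-2})$.

Their proof centres the numerator and the denominator of the estimate at their expectations. To bound the variances, it derives geometric ergodicity and strong mixing from a drift criterion (Doukhan (1994)) and transfers these properties to the observations. It then applies a covariance inequality for mixing sequences (Bosq (1996)), which needs moments of order above two, together with a kernel bound of Fan and Truong. Mixing is also the basis of the later work on volatility densities reviewed by van Es, Spreij and van Zanten (2009). For other estimates of $m$, with independent noise sequences, see Comte, Lacour and Rozenholc (2010).

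The proof below needs none of these tools, because it never shows that the denominator converges. We centre each summand at its conditional expectation given the past two steps earlier. The centred terms are then orthogonal from lag three on. What remains is the usual bias ratio of a kernel smoother, with a random mixture of normal densities in place of the stationary density. Its numerator is $O(h^2)$ for *every* such mixture, and its denominator is bounded below by Jensen's inequality.

Conditional centring is a known device. Wu and Mielniczuk (2002) used it for density estimation in linear processes, and Kulik (2008) for deconvolution with ordinary smooth errors. Both go on to control the fluctuations of the conditional part. Laïb and Louani (2010) work with a conditional bias for stationary ergodic data. For directly observed autoregressions, arguments based on martingales and stability appear in Duflo (1997). Delattre and Gaïffas (2011) obtain random rates without ergodicity and use mixing to make them deterministic. Our contribution is to see that, in the present hidden model, two steps of conditioning and Jensen's inequality give the full theorem.

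## 2 The nonparametric volatility model

Let $(W_t,\eta_t)$, $t\ge0$, be i.i.d. centred bivariate normal vectors with $\operatorname{var}W_t=1$, $\operatorname{var}\eta_t=\sigma_\eta^2>0$ and arbitrary correlation $\rho$. The log-volatility follows

$$\xi_t=m(\xi_{t-1})+\eta_t,\qquad t\ge0, \tag{2.1}$$

where $\xi_{-1}$ is independent of the innovations. Its distribution is arbitrary, so the stationary model of Franke, Härdle and Kreiss is included.

In the lagged model the returns are $R_t=\mu+e^{\xi_{t-1}}W_t$, with $\mu$ known. Put $\mu_\varepsilon=E\log|W_t|$ and $\varepsilon_t=\log|W_t|-\mu_\varepsilon$. We observe

$$X_t=\log|R_t-\mu|-\mu_\varepsilon=\xi_{t-1}+\varepsilon_t,\qquad t=1,\dots,T+1. \tag{2.2}$$

The assumptions on $m$ are

$$\limsup_{|u|\to\infty}|m(u)/u|<1, \tag{A1}$$

$$m\text{ is twice continuously differentiable.} \tag{A2}$$

They give constants $0\le a<1$ and $b<\infty$ with

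$$|m(u)|\le a|u|+b,\qquad u\in\mathbb R. \tag{2.3}$$

Hence $\|\xi_t\|_2\le a\|\xi_{t-1}\|_2+b+\sigma_\eta$. Since $\log|W_t|$ is square integrable, it follows that

$$\sup_t E\,m(\xi_t)^2<\infty\quad\text{and}\quad\sup_t EX_t^2<\infty,\qquad\text{provided }E\xi_{-1}^2<\infty. \tag{2.4}$$

The proof of the theorem uses nothing else about the long-run behaviour of the chain.

## 3 Kernel estimates for the autoregression function

Let $K$ be a probability density, $\phi_K(w)=\int e^{iwv}K(v)\,dv$ and $\phi_\varepsilon(w)=Ee^{iw\varepsilon_t}$. For the kernel and the bandwidth $h=h(T)$ we assume

$$\phi_K=0\text{ outside }[-M_0,M_0],\qquad h\sim c/\log T\text{ with }c>M_0\pi/2, \tag{A3}$$

$$\kappa=\int v^2K(v)\,dv<\infty,\qquad\int vK(v)\,dv=0. \tag{A4}$$

As $\phi_K$ is integrable, we may take $K$ continuous. An example is $K(v)=\frac{3}{2\pi}(\sin v/v)^4$, with $M_0=4$.

**Remark.** Franke, Härdle and Kreiss do not list (A4) in their statements, but use it in their Taylor expansions. Lemma 3.5 shows that the theorem fails without it. Their smoothness assumption on the stationary density will not be needed.

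The deconvolution kernel is

$$K_h(y)=\frac1{2\pi}\int e^{-iwy}\,\frac{\phi_K(w)}{\phi_\varepsilon(w/h)}\,dw. \tag{3.1}$$

It is real, because replacing $w$ by $-w$ conjugates the integrand. Fix $x\in\mathbb R$ and set

$$L_t=\frac1hK_h\Big(\frac{x-X_t}{h}\Big),\qquad \hat p(x,h)=\frac1T\sum_{t=1}^TL_t,\qquad \hat m(x,h)=\frac{\frac1T\sum_{t=1}^TL_tX_{t+1}}{\hat p(x,h)},$$

with $\hat m(x,h)=0$ if the denominator vanishes.

The first lemma collects what we need about $K_h$. The first identity in (ii) is the classical property of deconvolution kernels (Stefanski and Carroll (1990)). The second is the symmetry observed by Franke, Härdle and Kreiss.

**Lemma 3.1:** *Let $\phi_K$ vanish outside $[-M_0,M_0]$. For all $h>0$ and $y\in\mathbb R$,*

(i) $\;|K_h(y)|\le \dfrac{M_0}{\pi}\,e^{M_0\pi/(4h)}$,

(ii) $\;E\,K_h(y-\varepsilon_t/h)=K(y)\;$ *and* $\;E\,\eta_tK_h(y-\varepsilon_t/h)=0$.

**Proof:** Euler's integral gives $E|W_t|^{iw}=2^{iw/2}\,\Gamma(\frac{1+iw}2)/\sqrt\pi$. By the reflection formula $\Gamma(z)\Gamma(1-z)=\pi/\sin\pi z$ at $z=\frac{1+iw}2$,

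$$|\phi_\varepsilon(w)|^2=\frac1{\cosh(\pi w/2)}\ge e^{-\pi|w|/2}.$$

Together with $|\phi_K|\le1$ this proves (i).

Taking the expectation of $K_h(y-\varepsilon_t/h)$ under the integral (3.1) produces a factor $\phi_\varepsilon(w/h)$, which cancels the denominator. Fourier inversion leaves $K(y)$. Finally, the map $(W_t,\eta_t)\mapsto(-W_t,-\eta_t)$ preserves the joint law, fixes $\varepsilon_t$ and changes the sign of $\eta_t$. This gives the second identity. ■

Whenever $\hat p(x,h)\neq0$, the error of the estimate is

$$\hat m(x,h)-m(x)=\frac{N_T}{\hat p(x,h)},\qquad N_T=\frac1T\sum_{t=1}^TL_t\{X_{t+1}-m(x)\}. \tag{3.2}$$

Let $g$ be the $\mathcal N(0,\sigma_\eta^2)$ density and define the random density

$$q_T(u)=\frac1T\sum_{t=1}^Tg\big(u-m(\xi_{t-2})\big).$$

We compare the denominator and the numerator in (3.2) with

$$A_T=\int K(v)\,q_T(x-hv)\,dv,\qquad B_T=\int K(v)\{m(x-hv)-m(x)\}\,q_T(x-hv)\,dv.$$

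**Lemma 3.2:** *Assume (A1)–(A3) and $E\xi_{-1}^2<\infty$. Then*

$$\hat p(x,h)=A_T+o_p(h^2),\qquad N_T=B_T+o_p(h^2).$$

**Lemma 3.3:** *Assume (A1)–(A4) and $E\xi_{-1}^2<\infty$. Then*

(i) $\;1/A_T=O_p(1)$,

(ii) $\;|B_T|\le Ch^2$, *where $C$ is nonrandom and does not depend on $T$.*

Dividing, we obtain the theorem of Franke, Härdle and Kreiss.

**Theorem 3.4:** *Assume (A1)–(A4) in the model (2.1), (2.2), with any correlation $\rho$ and any initial distribution. Then, for every $x\in\mathbb R$,*

$$(\log T)^2\big(\hat m(x,h)-m(x)\big)=O_p(1).$$

In the contemporaneous model one observes $X_t=\xi_t+\varepsilon_t$ instead of (2.2). If $\rho=0$, this is the lagged model for the shifted chain $(\xi_{t+1})$ and the i.i.d. pairs $(W_t,\eta_{t+1})$, so Theorem 3.4 applies. The contemporaneous model with $\rho\ne0$ is covered neither by the original theorem nor here.

The last lemma plays no part in the proof of the theorem. It shows that nothing is lost by assuming (A4).

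**Lemma 3.5:** *Assume (A3), let $m(u)=u/2$, and let $(\xi_t)$ be stationary. If the conclusion of Theorem 3.4 holds at $x=1$ and $x=-1$, then $K$ satisfies (A4).*

## Proofs.

Below, $C$ denotes nonrandom constants that do not depend on $t$ or $T$.

**Proof of Lemma 3.2:**

Let $\mathcal F_t$ be generated by $\xi_{-1}$ and $(W_s,\eta_s)$, $0\le s\le t$. By (2.1) and (2.2),

$$X_{t+1}-m(x)=\{m(\xi_{t-1})-m(x)\}+\eta_t+\varepsilon_{t+1}.$$

The weight $L_t$ is bounded and $\mathcal F_t$-measurable, while $\varepsilon_{t+1}$ is centred and independent of $\mathcal F_t$. Since $(\varepsilon_t,\eta_t)$ is independent of $\mathcal F_{t-1}$, Lemma 3.1 (ii) with $y=(x-\xi_{t-1})/h$ gives

$$\begin{aligned}
E(L_t\mid\mathcal F_{t-1})&=\frac1hK\Big(\frac{x-\xi_{t-1}}h\Big),\\
E\big(L_t\{X_{t+1}-m(x)\}\mid\mathcal F_{t-1}\big)&=\frac1hK\Big(\frac{x-\xi_{t-1}}h\Big)\{m(\xi_{t-1})-m(x)\}.
\end{aligned}$$

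Let $Z_t$ stand for either $L_t$ or $L_t\{X_{t+1}-m(x)\}$. Given $\mathcal F_{t-2}$, the variable $\xi_{t-1}$ has density $g(u-m(\xi_{t-2}))$. Conditioning once more and substituting $u=x-hv$, we find that $\frac1T\sum_tE(Z_t\mid\mathcal F_{t-2})$ equals $A_T$ in the first case and $B_T$ in the second.

It remains to bound the average of $D_t=Z_t-E(Z_t\mid\mathcal F_{t-2})$. As $D_s$ is $\mathcal F_{s+1}$-measurable, $ED_sD_t=0$ for $s\le t-3$. At most $5T$ pairs $(s,t)$ therefore contribute to $E(\sum_tD_t)^2$. The Cauchy–Schwarz inequality, $ED_t^2\le EZ_t^2$, Lemma 3.1 (i) and (2.4) yield

$$E\Big(\frac1T\sum_{t=1}^TD_t\Big)^2\le\frac5T\max_{t\le T}EZ_t^2\le\frac{C\,e^{M_0\pi/(2h)}}{Th^2}=T^{\,M_0\pi/(2c)-1+o(1)}.$$

This is $o(h^4)$ because $c>M_0\pi/2$. ■

**Proof of Lemma 3.3:**

(i) $A_T$ is the average of $g(0)\exp\{-(x-m(\xi_{t-2})-hv)^2/(2\sigma_\eta^2)\}$, with $t$ uniform on $\{1,\dots,T\}$ and $v$ having density $K$. By Jensen's inequality and (A4),

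$$A_T\ge g(0)\exp\Big(-\frac1{2\sigma_\eta^2}\Big[\kappa h^2+\frac1T\sum_{t=1}^T\{x-m(\xi_{t-2})\}^2\Big]\Big).$$

The term in square brackets has bounded expectation by (2.4), so it is $O_p(1)$.

(ii) For all real $s$,

$$|m(x+s)-m(x)-m'(x)s|\le Cs^2.$$

This follows from Taylor's theorem for $|s|\le1$ and from (2.3) for $|s|>1$. Put $G=\max(\sup g,\sup|g'|)$. Being an average of translates of $g$, the function $q_T$ is bounded by $G$ and Lipschitz with constant $G$. Hence

$$\big|\{m(x+s)-m(x)\}\,q_T(x+s)-m'(x)\,q_T(x)\,s\big|\le G\,(C+|m'(x)|)\,s^2.$$

Set $s=-hv$ and integrate against $K(v)\,dv$. The linear term vanishes by (A4), which leaves $|B_T|\le G(C+|m'(x)|)\kappa h^2$. ■

**Proof of Theorem 3.4:**

First let $\xi_{-1}=z$ be nonrandom. Lemmas 3.2 and 3.3 give $\hat p(x,h)/A_T\to1$ in probability and $N_T/A_T=O_p(h^2)$. By (3.2) and (A3), the sequence $U_T=(\log T)^2|\hat m(x,h)-m(x)|$ is $O_p(1)$. That is, $f_M(z)=\sup_TP_z(U_T>M)\to0$ as $M\to\infty$.

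For a random initial value, $\sup_TP(U_T>M)\le Ef_M(\xi_{-1})$, which tends to zero by dominated convergence. ■

**Proof of Lemma 3.5:**

The stationary density $p$ is centred normal, and $Eq_T(u)=p(u)$. The variable $\xi_{t+k}-2^{-k}\xi_t$ is independent of $\xi_t$, and $g$ is bounded and Lipschitz. So the summands of $q_T(u)$ have covariances $O(2^{-k})$ at lag $k$, uniformly in $u$, and $\operatorname{var}q_T(u)\le C/T$. Also $\operatorname{var}q_T(u)\le Eq_T(u)^2\le Gp(u)$. Combining the two bounds,

$$\|q_T(u)-p(u)\|_2\le C\,(p(u)/T)^{1/4}.$$

The function $(1+|u-x|)\,p(u)^{1/4}$ is bounded in $u$. By Minkowski's inequality, replacing $q_T$ by $p$ therefore changes $A_T$ and $B_T$ by $O_p(T^{-1/4})$. Lemma 3.2, which does not use (A4), now gives $\hat p(x,h)\to p(x)>0$ in probability and

$$N_T=-\tfrac12\beta_h(x)+o_p(h^2),\qquad\beta_h(x)=\int K(v)\,hv\,p(x-hv)\,dv.$$

The assumed rate thus forces $\beta_h(\pm1)=O(h^2)$. Since $p$ is even,

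$$\beta_h(1)-\beta_h(-1)=\int K(v)\,\psi(hv)\,dv,\qquad\psi(s)=s\{p(1-s)-p(1+s)\}.$$

Here $\psi\ge0$ and $\psi(s)/s^2\to2|p'(1)|>0$ as $s\to0$. Fatou's lemma gives $\int v^2K(v)\,dv<\infty$. Dominated convergence then gives $\beta_h(1)/h\to p(1)\int vK(v)\,dv$, and this limit must be zero. ■
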